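# AN EXACT EXPLORATION THRESHOLD FOR RANDOMIZED ALLOCATION IN A MULTI-ARMED BANDIT PROBLEM WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

We determine how much exploration the randomized allocation rule of Yang and Zhu (2002) needs. We keep their assumptions: continuous mean rewards, a covariate density bounded above and away from 0 on $[0,1]^d$, and a Bernstein condition on the errors. Let $\pi_n\to0$ be the exploration probability and $N_n$ the number of nearest neighbors. Suppose that $\log n\ll N_n\ll n$ and that $N_m\asymp N_n$ for $n\le m\le 2n$. We show that the rule is strongly consistent for all such problems if and only if

$$\sum_n\pi_n\min\Big\{1,\sum_{m\ge n}(N_m/m)^{1+1/d}\Big\}^d=\infty .$$

The same criterion holds for histograms, with $N_n=nh_n^d$, when $1/h_n$ runs through the integers at a regular polynomial pace. For $N_n\asymp n^\alpha$ and $\pi_n\asymp n^{-\beta}$, it replaces the known sufficient condition $\beta<\alpha/2$ by the exact condition $\beta\le\min\{1,(d+1)\alpha\}$. When the series converges, there are smooth mean rewards for which the rule, with probability arbitrarily close to 1, collects an arbitrarily small fraction of the optimal reward.

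*Key words and phrases.* Multi-armed bandits, randomized allocation, strong consistency, nonparametric regression, nucleation and growth.

**1. Introduction.** Bandit problems with covariates go back to Woodroofe (1979), and their nonparametric study began with Yang and Zhu (2002). Their rule estimates each mean reward by a local average. It pulls the arm with the largest estimate, except that every other arm is tried with a small probability $\pi_n$. They proved that the accumulated reward is almost surely asymptotic to the optimal one if the neighborhoods shrink and

$$N_n\pi_n^2/\log n\to\infty. \tag{1}$$

Here $N_n$ is the number of nearest neighbors, or $nh_n^d$ for a histogram of side $h_n$. Qian and Yang (2016) treated kernel estimates, and Arya and Yang (2020a, b) allowed delayed rewards. These consistency proofs all estimate every arm uniformly well, and their conditions force $N_n\pi_n\to\infty$. Regret rates for other rules, built on confidence bounds, were obtained by Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Reeve, Mellor and Brown (2018). At the other extreme, exploration can be unnecessary in linear models with diverse covariates [Kannan et al. (2018); Bastani, Bayati and Khosravi (2021)], whereas the purely greedy rule typically fails in finite Lipschitz models [Slivkins, Xu and Zuo (2025)].

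In this work we find how far (1) can be weakened without changing the rule. One might expect the answer to be near $N_n\pi_n\asymp1$, below which a typical neighborhood contains no exploratory pull. In fact much less exploration suffices. Under the assumptions of Yang and Zhu, and for tuning sequences with $\log n\ll N_n\ll n$ and the regularity stated in Theorems 3 and 4, the necessary and sufficient condition is

$$\sum_n\pi_n\min\Big\{1,\sum_{m\ge n}(N_m/m)^{1+1/d}\Big\}^d=\infty. \tag{2}$$

If $N_n\asymp n^\alpha$ with $\alpha<1/(d+1)$, this reads $\sum_n\pi_nN_n^{d+1}/n=\infty$. We know of no earlier necessary and sufficient condition for these rules.

The heuristic reason for (2) is as follows. A successful pull of the best arm leads nearby covariates to choose that arm, and they pass it on to their own neighbors. While the sample size doubles, the arm advances by about $N_n$ neighborhood radii. The inner sum in (2) is the total distance it can travel after time $n$. The whole series is therefore the expected number of exploratory pulls that can ever reach a given point, up to constants.

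This is the geometry of the crystallization model of Kolmogorov (1937), Johnson and Mehl (1939) and Avrami (1939). An exponent $d+1$ arises for the same reason in Dehghanpour and Schonmann (1997). The spread of a better action through local comparison of payoffs is familiar in economics [Ellison and Fudenberg (1993); Bala and Goyal (1998)], and Aldous (2018) studied arriving points that copy the color of their nearest predecessor. The difficulty in our setting is that noisy observations are selected adaptively and then reused many times, so an unlucky one can hold up the advance. An exact criterion does not allow even a logarithmic loss in the speed. We borrow path counting from first passage percolation [see Kesten (1986)] and a splitting device from Nummelin (1978).

Sections 2–4 describe the problem, the rule and the estimates. Section 5 gives a sufficient condition for a general class of neighborhoods, and Section 6 gives the matching lower bound. Sections 7 and 8 apply these to histograms and nearest neighbors, with examples showing that barriers in the covariate space destroy the gain. Section 9 concludes. The lemmas are stated and proved in the Appendix.

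**2. Problem setup.** There are $\ell\ge2$ arms. The covariates $X_1,X_2,\ldots$ are independent with law $P_X$ on $[0,1]^d$. In round $n$ we see $X_n$, pull an arm $I_n$ and observe only

$$Y_n=f_{I_n}(X_n)+\varepsilon_{I_n,n}.$$

The errors $\varepsilon_{ij}$ have mean 0 and are independent of one another and of the covariates. They need not be identically distributed. Put $f^*=\max_if_i$ and

$$R_n=\frac{\sum_{j\le n}f_{I_j}(X_j)}{\sum_{j\le n}f^*(X_j)}.$$

The following assumptions are those of Yang and Zhu (2002).

ASSUMPTION 1. Each $f_i$ is continuous and nonnegative, and $Ef^*(X_1)>0$.

ASSUMPTION 2. $P_X$ has a density that lies between two positive constants on $[0,1]^d$.

ASSUMPTION 3. There are $v,v_0>0$ such that $E|\varepsilon_{ij}|^m\le \frac{m!}{2}v^2v_0^{m-2}$ for all $i,j$ and all integers $m\ge2$.

DEFINITION. A rule is *strongly consistent* if $R_n\to1$ a.s. For given laws of the covariates and errors, a rule *can be trapped* if, for every $\epsilon>0$, there are infinitely differentiable $f_1,\ldots,f_\ell$ satisfying Assumption 1 for which

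$$P\big(\limsup_n R_n\le\epsilon\big)\ge1-\epsilon.$$

We write $B(y,t)$ for the closed Euclidean ball. Under Assumption 2 there are $c_1,c_2>0$ such that

$$c_1t^d\le P_X(B(y,t))\le c_2t^d,\qquad y\in[0,1]^d,\quad 0<t\le1.$$

The letters $c,C$ denote positive constants that may change from line to line. The sign $\asymp$ means that a ratio stays between two such constants.

**3. The allocation rule.** For each $n$, let $J_n\subset\{1,\ldots,n-1\}$ be a set determined by $X_1,\ldots,X_n$. Its members are the *neighbors* of round $n$. Fix a default value $c_0>0$ and numbers $\pi_n\ge0$ with $\pi_n\to0$, not necessarily monotone. Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, independent of the covariates and errors.

STEP 1. Make a fixed finite number of initial pulls in any nonanticipating way, possibly randomized through the $U_n$. Take enough of them that $\ell\pi_n\le1$ afterward.

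STEP 2. In a later round $n$, put $J_{i,n}=\{j\in J_n:I_j=i\}$. The *estimate* of arm $i$ is the average of $Y_j$ over $J_{i,n}$, or $c_0$ if that set is empty.

STEP 3. If $U_n\le\ell\pi_n$, the round is *exploratory* and arm $\lceil U_n/\pi_n\rceil$ is pulled. Otherwise the round is *greedy* and an arm with the largest estimate is pulled, with any nonanticipating tie-breaking.

Each arm other than the leader is thus pulled with probability $\pi_n$, as in Yang and Zhu (2002). We follow them in calling the rule $\delta_\pi$. We write $\mathcal D$ for the $\sigma$-field generated by all the $X_n$ and $U_n$.

**4. Examples of neighborhoods.** Both examples come from Yang and Zhu (2002), apart from a shift of the time index by one.

4.1. *Histogram method.* Let $1/h_n$ be an integer, and cut $[0,1]^d$ into cubic bins of side $h_n$. Then $J_n$ consists of the $j<n$ for which $X_j$ lies in the bin of $X_n$.

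4.2. *Nearest neighbor method.* Here $J_n$ indexes the $N_n$ points among $X_1,\ldots,X_{n-1}$ that are closest to $X_n$ in Euclidean distance. As in Section 7 of their paper, the neighbors are chosen from the pooled sample and only then sorted by arm.

**5. A sufficient condition for consistency.** Divide time into *epochs* $E_k=\{2^k+1,\ldots,2^{k+1}\}$. Let $r_k>0$ be the order of the radius of a neighborhood in epoch $k$, and put $M_k=2^kr_k^d$.

ASSUMPTION L (locality). We have $r_k\to0$, $M_k/k\to\infty$ and $M_{k+1}\asymp M_k$. There is a constant $b$ such that, a.s. for all large $k$,

$$|J_n|\ge M_k/b\quad\text{and}\quad\|X_j-X_n\|\le br_k\qquad\text{for all }n\in E_k,\ j\in J_n. \tag{3}$$

ASSUMPTION O (overlap). There is a sequence $L_k$ with

$$\min\{M_k,1/r_k\}\le L_k\le M_k,\qquad L_k/k\to\infty,\qquad L_{k+1}\asymp L_k,$$

that has the following property. For almost every $x\in(0,1)^d$ and every $\epsilon\in(0,1/2)$, there are $a>0$ and nonrandom sets $V_k(y)\subset E_k$, $y\in B(x,a)$, such that:

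(i) for all large $k$ and all $y$, every interval of at least $2^k/(aL_k)$ rounds of $E_k$ has at least a fraction $1-\epsilon$ of its rounds in $V_k(y)$;

(ii) a.s., for all large $k$ and all $y$,

$$n\in V_k(y),\quad j<n,\quad X_j,X_n\in B(y,ar_k)\quad\Longrightarrow\quad j\in J_n. \tag{4}$$

In words, two very close covariates are neighbors in most rounds. Define

$$\Pi_k=\sum_{n\in E_k}\pi_n,\qquad \rho_k=\min\Big\{1,\sum_{m\ge k}M_mr_m\Big\}.$$

The two assumptions give

$$\rho_{k+1}\asymp\rho_k,\qquad \rho_k/r_k\to\infty,\qquad \sum_{m>k}L_mr_m\ge\rho_{k+1}. \tag{5}$$

THEOREM 1. *Suppose that Assumptions* 1–3, L *and* O *hold. If $\sum_k\Pi_k\rho_k^d=\infty$, then $\delta_\pi$ is strongly consistent.*

The proof works near one point at a time. We first set up its notation, which is also used in Sections A.3–A.5.

Fix $x$ and $\epsilon$ as in Assumption O. Call arm $i$ *good* if $f_i(x)=f^*(x)$ and *bad* otherwise, and use the same words for pulls. Assumption O remains true when $a$ is decreased. We may therefore suppose that $B(x,2a)\subset[0,1]^d$ and that, for some $\theta$ and some $\gamma>0$,

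$$f_i\ge\theta+\gamma\ \text{ for good }i,\qquad f_i\le\theta-\gamma\ \text{ for bad }i,\qquad\text{on }B(x,2a). \tag{6}$$

Put $Q=B(x,a)$. Call epoch $k$ *regular* if (3) and (4) hold for it. Regularity is determined by $\mathcal D$.

Let $s_k=a'r_k$, with $a'>0$ so small that $\max\{2s_k,s_{k-1}\}\le ar_k$ for all $k$. For $y\in Q$, the *cell* $C_k(y)$ is the ball $B(y,s_k)$. A *visit* to this cell is a greedy round $n\in V_k(y)$ with $X_n\in C_k(y)$. Put

$$\tau_k=\lceil A2^k/L_k\rceil,\qquad T_k=\lfloor2^k/\tau_k\rfloor\asymp L_k,$$

where the constant $A\ge1/a$ satisfies $Ac_1(a')^d/4\ge12\ell$. For large $k$, a round is greedy with probability at least $1/2$. Assumption O(i) and $L_k\le M_k$ then show that

$$\text{any }\tau_k\text{ consecutive rounds of }E_k\text{ contain at least }12\ell\text{ visits to }C_k(y)\text{ in expectation.} \tag{7}$$

We say that $y$ is *occupied in epoch* $k$ if at least $T_k/2$ good pulls have been made in $C_k(y)$ by time $2^{k+1}$.

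Finally, let $\Gamma_k=Q\cap(x+s_kd^{-1/2}\mathbb Z^d)$. This grid contains $x$ and has $O(2^k)$ points. Rounding coordinates toward $x$ moves any point of $Q$ to a point of $\Gamma_k$. The move has length at most $s_k$ and does not increase the distance to $x$.

PROOF OF THEOREM 1. We first show that a.s. $x$ is occupied in all late epochs. Apply Lemma 4 in Section A.4 to all pairs of grid points. Since $L_k/k\to\infty$, the Borel–Cantelli lemma gives a constant $\eta>0$ such that, a.s. for all large $k$, the following holds. If $y\in\Gamma_{k-1}$ is occupied in epoch $k-1$, then every $y'\in\Gamma_k$ within distance $\eta L_kr_k$ of $y$ is occupied in epoch $k$.

From an occupied $y$, move toward $x$ by $\min\{\|y-x\|,\eta L_kr_k/2\}$ and round to $\Gamma_k$. As $s_k=o(L_kr_k)$, the resulting point is occupied in epoch $k$. By Lemma 5 in Section A.5, there are a.s. infinitely many $k$ for which some point of $\Gamma_k$ at distance less than $\eta\rho_{k+1}/2$ from $x$ is occupied in epoch $k$. Start from a sufficiently late one. By (5), the successive moves arrive at $x$ after finitely many epochs, and then remain there.

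Next we bound the loss near $x$. Put $\Delta_n=f^*(X_n)-f_{I_n}(X_n)$. Define $\sigma_k$ by $2^k\sigma_k^d=\sqrt{kM_k}$, so that $\sigma_k=o(r_k)$ and $2^k\sigma_k^d/k\to\infty$. Let

$$\phi_k(x)=\frac1{2^k\sigma_k^d}\sum_{n\in E_k}\Delta_n\mathbf 1\{\|X_n-x\|\le\sigma_k\}.$$

Almost surely, for large $k$, the rounds in this sum are accounted for as follows.

- Rounds that are exploratory or outside $V_k(x)$ have expected number at most $2\epsilon c_22^k\sigma_k^d$. By (10) in Section A.1, their number is at most twice this.
- All other rounds are visits to $C_k(x)$. By Lemma 2 in Section A.2, the probability that some round of $E_k$ is $(k/\zeta)$-misled is at most $\ell2^ke^{-k}$, so eventually none is. Since $x$ is occupied in epoch $k-1$ and $T_{k-1}/k\to\infty$, Lemma 3 in Section A.3 shows that only $O(k)$ of these visits are bad pulls.
- Good pulls have $\Delta_n=o(1)$ uniformly, by continuity. There are $O(2^k\sigma_k^d)$ of them, by Lemma 1 in Section A.1.

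Hence $\limsup_k\phi_k(x)\le4\epsilon c_2\max f^*$ a.s. Letting $\epsilon\downarrow0$ along a sequence, we obtain $\phi_k(x)\to0$ a.s. for almost every $x$.

By Fubini's theorem, a.s. $\phi_k\to0$ almost everywhere. By Lemma 1, a.s. the functions $\phi_k$ are uniformly bounded. Bounded convergence now gives

$$2^{-k}\sum_{n\in E_k}\Delta_n\le C\int_{[0,1]^d}\phi_k(x)\,dx\to0\qquad\text{a.s.}$$

Thus $n^{-1}\sum_{j\le n}\Delta_j\to0$ a.s. Since $n^{-1}\sum_{j\le n}f^*(X_j)\to Ef^*(X_1)>0$ a.s., the theorem follows. □

**6. A matching lower bound.** The converse holds for every admissible law of the covariates and errors, and it does not need Assumption O. Call $j_0<j_1<\cdots<j_p$ a *chain* if $j_{u-1}\in J_{j_u}$ for $1\le u\le p$. Information about an arm travels only along chains.

THEOREM 2. *Suppose that Assumptions* 2, 3 *and* L *hold. If $\sum_k\Pi_k\rho_k^d<\infty$, then $\delta_\pi$ can be trapped.*

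PROOF. Let $p_k=\lceil e^2c_2b^dM_k\rceil$. Consider increasing sequences of $p_k+1$ rounds of $E_k$ whose consecutive covariates are within $br_k$ of each other. Their expected number is at most

$$2^k\binom{2^k}{p_k}(c_2b^dr_k^d)^{p_k}\le2^k\Big(\frac{ec_2b^dM_k}{p_k}\Big)^{p_k}\le2^ke^{-p_k}.$$

This is summable in $k$. By (3), a.s. for all large $k$, no chain has more than $p_k$ rounds in $E_k$.

A link that ends in $E_m$ has length at most $br_m$. So, a.s. for all large $k$, every chain with $j_0\in E_k$ satisfies

$$\|X_{j_p}-X_{j_0}\|\le\min\Big\{\sqrt d,\ \sum_{m\ge k}p_mbr_m\Big\}\le C\rho_k.$$

Lemma 6 in Section A.6, with $m_k=M_k/b$ and $\lambda_k=C\rho_k$, completes the proof. □

REMARK 1. In the trapping example, $\ell-1$ arms have the same constant mean, and the last has a tall bump on a small ball. These functions depend on $\epsilon$ and exceed $c_0$. Assumption 1 permits this, since it gives the statistician no upper bound on the rewards.

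**7. The threshold for histogram estimates.** We take $1/h_n=\lceil g(n)\rceil$, where $g$ is positive and continuously differentiable, and

$$tg'(t)/g(t)\asymp1\ \text{ for large }t,\qquad nh_n^d/\log n\to\infty. \tag{8}$$

An example is $g(t)=t^{(1-\alpha)/d}$ with $0<\alpha<1$, possibly multiplied by a power of $\log t$.

THEOREM 3. *Use the histogram method, and suppose that Assumptions* 2 *and* 3 *and condition* (8) *hold. If*

$$\sum_n\pi_n\min\Big\{1,\sum_{m\ge n}h_m^{d+1}\Big\}^d=\infty,$$

*then $\delta_\pi$ is strongly consistent for all mean functions satisfying Assumption* 1. *If the series converges, then $\delta_\pi$ can be trapped.*

PROOF. Take $r_k=1/g(2^k)$ and $L_k=\min\{M_k,1/r_k\}$. By (8), $g(2t)\asymp g(t)$, and $g$ grows at least as fast as a positive power of $t$. So the three sequences $r_k,M_k,L_k$ meet the requirements of Section 5, and $h_n\asymp r_k$ on $E_k$. Each bin has diameter $O(r_k)$ and contains a ball of radius $cr_k$. Lemma 1 therefore gives Assumption L.

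For Assumption O, let $x$ have irrational coordinates, and let $q$ be a large integer. Write $\langle z\rangle$ for the distance from $z$ to the nearest integer. There is $\delta>0$ such that

$$\langle py_i\rangle>2\delta\qquad\text{for }1\le p\le q,\quad 1\le i\le d,\quad y\in B(x,\delta).$$

Call an integer $m$ *blocked* for $y$ if $\langle my_i\rangle\le\delta$ for some $i$. Two integers blocked by the same coordinate differ by more than $q$. Hence any $q$ consecutive integers include at most $d$ blocked ones.

Let $V_k(y)$ consist of the $n\in E_k$ for which $1/h_n$ is not blocked. For such $n$, the point $y$ is farther than $\delta h_n$ from every bin wall. So $B(y,ar_k)$ lies in a single bin if $a\le\delta$ is small enough, which proves (ii).

On $[2^k,2^{k+1}]$ we have $g'\asymp1/(2^kr_k)$, and $2^kr_k\ge M_k\to\infty$. Thus $1/h_n$ keeps each value for at most $C2^kr_k$ rounds of $E_k$. Over $t$ consecutive rounds it stays within a range of $Ct/(2^kr_k)+2$ consecutive integers. The number of those rounds outside $V_k(y)$ is therefore at most $C(t/q+2^kr_k)$, with $C$ independent of $q$ and $a$. If $t\ge2^k/(aL_k)\ge2^kr_k/a$, this is at most $C(1/q+a)t$. Choosing $q$ large and then $a$ small proves (i).

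Finally, $\sum_{m\in E_k}h_m^{d+1}\asymp M_kr_k$. By (5), the series in the theorem diverges exactly when $\sum_k\Pi_k\rho_k^d$ does. Theorems 1 and 2 now apply. □

REMARK 2. It matters that the bin walls move. Let $nh_n^d\asymp n^\alpha$ and $\pi_n\asymp n^{-\beta}$, with $0<\alpha<1$ and $\beta>0$. Under (8), Theorem 3 gives the threshold $\beta\le\min\{1,(d+1)\alpha\}$. Now round $1/h_n$ up to a power of 2. The partitions are then eventually nested, so a late chain never leaves the bin in which it starts. Lemma 6 with $\lambda_k=Cr_k$ shows that the rule can be trapped for every $\beta>\alpha$.

**8. The threshold for nearest neighbor estimates.** Here we assume that

$$N_n/\log n\to\infty,\qquad N_n/n\to0,\qquad N_m\asymp N_n\ \text{ uniformly for }n\le m\le2n. \tag{9}$$

The first two conditions follow from the hypotheses of Theorem 3 of Yang and Zhu (2002). The third is an additional regularity condition.

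THEOREM 4. *Use the nearest neighbor method of Section* 4.2, *and suppose that Assumptions* 2 *and* 3 *and condition* (9) *hold. If* (2) *holds, then $\delta_\pi$ is strongly consistent for all mean functions satisfying Assumption* 1. *If* (2) *fails, then $\delta_\pi$ can be trapped.*

PROOF. Take $M_k=L_k=N_{2^k}$, $r_k=(M_k/2^k)^{1/d}$ and $V_k(y)=E_k$. By Lemma 1 and (9), the following statements hold a.s. for all large $k$ and all $n\in E_k$.

If $b$ is a large constant, $B(X_n,br_k)$ contains at least $N_n$ earlier covariates. This gives (3). If $a$ is a small constant, $B(X_n,2ar_k)$ contains at most $N_n$ earlier covariates, so all of them are neighbors. This gives (4). Assumption O(i) is trivial.

Since $\sum_{m\in E_k}(N_m/m)^{1+1/d}\asymp M_kr_k$, condition (2) is equivalent to $\sum_k\Pi_k\rho_k^d=\infty$. Apply Theorems 1 and 2. □

The table compares the two conditions, for $\beta>0$.

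| Order of $N_n$ | Order of $\pi_n$ | Sufficient condition (1) | Exact condition (2) |
|---|---|---|---|
| $n^\alpha$, $0<\alpha<1$ | $n^{-\beta}$ | $\beta<\alpha/2$ | $\beta\le\min\{1,(d+1)\alpha\}$ |
| $(\log n)^\alpha$, $\alpha>1$ | $(\log n)^{-\beta}$ | $\beta<(\alpha-1)/2$ | $\beta\le(d+1)\alpha+1$ |

The next two remarks concern the first row, with $\beta>\alpha$.

REMARK 3. This range cannot be reached by proving that all arms are estimated consistently. Take two arms, zero errors, $f_1\equiv c_0+1$ and $f_2\equiv0$. Every greedy round pulls arm 1. Since $\sum_n\pi_nn^{\alpha-1}<\infty$, Kronecker's lemma shows that a.s. arm 2 is pulled $o(n^{1-\alpha})$ times by round $n$. By Lemma 1, each of these pulls is a neighbor only for query points in a set of volume $O(n^{\alpha-1})$. So the estimate of $f_2$ equals $c_0$ outside a set of vanishing volume.

REMARK 4. The lower bound on the density in Assumption 2 cannot be dropped. Construct a Cantor set $F\subset[0,1]$ by removing, at stage $q\ge1$, a central gap of length $2^{-q}q^{-2}$ from each remaining interval. The total length removed is $\frac12\sum_q q^{-2}<1$, so the uniform law $P_X$ on $F^d$ has a bounded density. Each product of stage-$q$ intervals has probability $2^{-qd}$ and diameter at most $\sqrt d\,2^{-q}$. Distinct boxes of stage $q$ are at least $2^{-q}q^{-2}$ apart.

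Put $r_k=2^{-k(1-\alpha)/d}$. Apply (10) to the finest boxes that have probability at least $2^{1-k}\max_{n\in E_k}N_n$. Almost surely, for large $k$, each of them contains at least $\max_{n\in E_k}N_n$ of the first $2^k$ covariates. All links ending in $E_k$ or later then have length at most $Cr_k$.

Let $q$ be the last stage with $2^{-q}q^{-2}>Cr_k$. A chain starting in $E_k$ never leaves its stage-$q$ box, which has diameter $O(k^2r_k)$. Since $\sum_kk^{2d}2^{k(\alpha-\beta)}<\infty$, Lemma 6 shows that the rule can be trapped for every $\beta>\alpha$.

**9. Conclusions.** For regular tuning sequences, a single series decides whether the histogram and nearest neighbor rules of Yang and Zhu (2002) are strongly consistent under their assumptions. Exploration need not supply every neighborhood with data on every arm. It only has to start the best arm somewhere within reach, and the greedy rounds then carry that arm to the point in question. Fixed bin walls or gaps in the support can prevent this.

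We have not treated local sample sizes of order $\log n$ or less, or irregular tuning sequences. Our results also say nothing about the rate at which $R_n$ tends to 1. It would be interesting to relate that rate to the partial sums of (2).

## APPENDIX

**A.1. Numbers of covariates in small balls.** We use the Chernoff bounds for a sum $S$ of independent variables with values in $[0,1]$:

$$P(S\le\mu/2)\le e^{-\mu/8}\ \text{ if }ES\ge\mu,\qquad P(S\ge2\mu)\le e^{-\mu/3}\ \text{ if }ES\le\mu. \tag{10}$$

LEMMA 1. *Under Assumption* 2 *there are $c_3,c_4>0$ with the following property. Let $t_k\to0$ and $2^kt_k^d/k\to\infty$. Then, a.s. for all large $k$, every ball of radius $t_k$ centered in $[0,1]^d$ contains at least $c_32^kt_k^d$ of the first $2^k$ covariates and at most $c_42^kt_k^d$ of the first $2^{k+1}$.*

PROOF. Choose a $(t_k/2)$-net of the cube with $O(t_k^{-d})=O(2^k)$ points. Each ball in question lies between the balls of radii $t_k/2$ and $2t_k$ around some net point. Apply (10) to these balls, and then the Borel–Cantelli lemma. □

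**A.2. A probability bound for misleading averages.** Fix $\gamma>0$ and any division of the arms into good and bad ones. Put $e_i=-1$ for good arms and $e_i=1$ for bad arms. For $w>0$, call round $n$ *$w$-misled* if some arm $i$ satisfies

$$|J_{i,n}|\ge w\quad\text{and}\quad\frac1{|J_{i,n}|}\sum_{j\in J_{i,n}}e_i\varepsilon_{ij}\ge\gamma.$$

Let $\mathcal F_0=\mathcal D$, and let $\mathcal F_j$ be generated by $\mathcal F_0$ and the errors observed in the first $j$ rounds. Then $I_j$ is $\mathcal F_{j-1}$-measurable. Expanding the exponential and using Assumption 3 gives $Ee^{\pm t\varepsilon_{ij}}\le e^{v^2t^2}$ for $0\le t\le1/(2v_0)$. Hence, with $t_0=\min\{1/(2v_0),\gamma/(2v^2)\}$,

$$E\big[\exp\{t(e_{I_j}\varepsilon_{I_j,j}-\gamma/2)\}\mid\mathcal F_{j-1}\big]\le1,\qquad0\le t\le t_0. \tag{11}$$

Put $\zeta=t_0\gamma/2$.

LEMMA 2. *Let $n_1,\ldots,n_p$ be $\mathcal F_0$-measurable rounds such that each $j$ belongs to $J_{n_u}$ for at most $D$ values of $u$. Then, for all $w_1,\ldots,w_p>0$,*

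$$P(n_u\text{ is }w_u\text{-misled for every }u\mid\mathcal F_0)\le\ell^p\exp\Big(-\frac\zeta D\sum_uw_u\Big).$$

*The bound uses only* (11), *and only for $j\in\bigcup_uJ_{n_u}$.*

PROOF. Fix arms $i_1,\ldots,i_p$ and put $t_j=(t_0/D)\,\#\{u:j\in J_{n_u},\ I_j=i_u\}$ for $j\ge1$. This number is $\mathcal F_{j-1}$-measurable and lies in $[0,t_0]$. By (11),

$$E\Big[\exp\Big\{\sum_{j\ge1}t_j(e_{I_j}\varepsilon_{I_j,j}-\gamma/2)\Big\}\Bigm|\mathcal F_0\Big]\le1.$$

If each $n_u$ is $w_u$-misled through arm $i_u$, the exponent is at least $(\zeta/D)\sum_uw_u$. Apply Markov's inequality and sum over the $\ell^p$ choices of arms. □

**A.3. Bad pulls in a single cell.** Sections A.3–A.5 use the assumptions and notation of Section 5, with $\gamma$ as in (6).

LEMMA 3. *Let $k$ be large and regular, $y\in Q$ and $w>0$. Consider a set of visits to $C_k(y)$, none of them $w$-misled. Suppose that at least $\ell w$ good pulls were made in $B(y,ar_k)$ before the first of these visits. Then at most $\ell\lceil w\rceil$ of the visits are bad pulls.*

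PROOF. Otherwise some bad arm $i$ is pulled in $\lceil w\rceil+1$ of the visits. Let $n$ be the last of these. By (4), $|J_{i,n}|\ge w$, and also $|J_{i',n}|\ge w$ for some good arm $i'$. By (3), all neighbors of $n$ lie in $B(x,2a)$. Since $n$ is not $w$-misled, (6) puts the estimate of $i$ below $\theta$ and that of $i'$ above $\theta$. A greedy round cannot then pull $i$. □

**A.4. Growth of the occupied region.**

LEMMA 4. *There are $\eta,c>0$ such that, for all large $k$ and all $y,y'\in Q$ with $\|y-y'\|\le\eta L_kr_k$,*

$$P(k\text{ is regular},\ y\text{ is occupied in epoch }k-1,\ y'\text{ is not occupied in epoch }k)\le e^{-cL_k}.$$

PROOF. Write $T=T_k$ and $\tau=\tau_k$. Place equally spaced points $y_1=y,\ldots,y_p=y'$ on the segment from $y$ to $y'$, where

$$p=1+\lceil\|y-y'\|/s_k\rceil\le2+\eta L_k/a'.$$

The spacing is at most $s_k$, and it exceeds $s_k/2$ when $p\ge3$. So no point lies in more than $D$ of the balls $B(y_u,s_k+br_k)$, where the constant $D$ does not depend on $\eta$. We take $\eta$ so small that $p\le T/4$ for large $k$.

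Suppose that the event in the lemma occurs. For integers $0\le t\le T$ and $1\le u\le p$, let $Z_u(t)$ be the number of good pulls made in $C_k(y_u)$ by time $2^k+t\tau$. Let $Z_0(t)$ be the number made in $C_{k-1}(y)$ by time $2^k$. All pulls counted by $Z_{u-1}$ lie in $B(y_u,ar_k)$. Define the *lags*

$$\Lambda_0=0,\qquad\Lambda_u=\max\Big\{\Lambda_{u-1},\ \max_{0\le t\le T}\big(t-Z_u(t)\big)\Big\}.$$

Choose a constant $\kappa\in(0,1]$ with $T_{k-1}/2\ge\kappa T_k$ for all large $k$. Then

$$Z_u(t)\ge\kappa(t-\Lambda_u),\qquad 0\le u\le p,\quad\Lambda_u\le t\le T. \tag{12}$$

For $u=0$ this holds because $y$ is occupied, and for $u\ge1$ it holds by definition. Since $y'$ is not occupied, $\Lambda_p>T/2$.

If $\Lambda_u=\Lambda_{u-1}$, put $w_u=0$. Otherwise choose $t_u$ with $t_u-Z_u(t_u)=\Lambda_u$ and put $w_u=t_u-\Lambda_{u-1}$, so that

$$Z_u(\Lambda_{u-1}+w_u)<w_u. \tag{13}$$

In both cases $0\le\Lambda_u-\Lambda_{u-1}\le w_u$. Hence $W=\sum_uw_u>T/2$.

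For $w_u\ge2$, let $H_u$ be the set of rounds $n$ with

$$2^k+(\Lambda_{u-1}+\lceil w_u/2\rceil)\tau<n\le2^k+(\Lambda_{u-1}+w_u)\tau.$$

It consists of $\lfloor w_u/2\rfloor\ge w_u/3$ intervals of length $\tau$. One of the following must occur:

(a) $H_u$ contains fewer than $2\ell w_u$ visits to $C_k(y_u)$;

(b) it contains at least that many, and one of the first $2\ell w_u$ is $(\kappa w_u/(2\ell))$-misled.

Indeed, by (12), at least $\kappa w_u/2$ good pulls are made in $B(y_u,ar_k)$ before $H_u$ begins. If neither (a) nor (b) occurred, Lemma 3 with $w=\kappa w_u/(2\ell)$ would allow at most $\ell w_u$ bad pulls among the first $2\ell w_u$ visits. This contradicts (13).

The indices with $w_u\ge2$ have total weight at least $W-p\ge W/2$. So there is a set $S$ of such indices, with $W_S=\sum_{u\in S}w_u\ge W/4$, on which either (a) holds throughout or (b) holds throughout.

We now take a union bound. Fix possible values of all the $\Lambda_u$ and $w_u$, and fix $S$. The sets $H_u$ are then nonrandom.

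For (a), count for each round $n$ the indices $u\in S$ such that $n\in H_u$ and $n$ is a visit to $C_k(y_u)$. These counts are independent and lie in $[0,D]$. By (7), their sum has mean at least $4\ell W_S$. By (10), the probability that (a) holds throughout $S$ is at most $\exp\{-\ell W_S/(2D)\}$.

For (b), condition on $\mathcal D$, with $k$ regular, and choose one of the $2\ell w_u$ visits for each $u\in S$. The neighbors of the visit chosen for $u$ lie in $B(y_u,s_k+br_k)$, so Lemma 2 applies with the constant $D$. The probability that $k$ is regular and (b) holds throughout $S$ is therefore at most

$$\exp\Big(-\frac{\zeta\kappa W_S}{2\ell D}\Big)\prod_{u\in S}2\ell^2w_u.$$

Both bounds are at most $e^{-2c'W}\prod_{u=1}^p(1+2\ell^2w_u)$, where $c'>0$ does not depend on $\eta$. There are at most $2^p$ sets $S$. Given $w_u$, there are at most $w_u+1$ values of $\Lambda_u-\Lambda_{u-1}$. Since $W>T/2$, the total is at most

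$$2e^{-c'T/2}\Big(2\sum_{w\ge0}(w+1)(1+2\ell^2w)e^{-c'w}\Big)^p=2e^{-c'T/2}C^p.$$

Decrease $\eta$ so that $C^p\le e^{c'T/4}$ for large $k$. Since $T\asymp L_k$, the lemma follows. □

**A.5. Occupation from a single exploratory pull.**

LEMMA 5. *Suppose that $\sum_k\Pi_k\rho_k^d=\infty$, and let $\eta'>0$. Almost surely, there are infinitely many $k$ for which some $y\in\Gamma_k$ with $\|y-x\|<\eta'\rho_{k+1}$ is occupied in epoch $k$.*

PROOF. *Choice of seeds.* By (5), there are radii $\tilde\rho_k=o(\rho_k)$ such that $\tilde\rho_k/r_k\to\infty$ and $\sum_k\Pi_{k-1}\tilde\rho_k^d=\infty$. A *seed for epoch* $k$ is an exploratory round $n\in E_{k-1}$ that pulls a good arm and has $\tilde\rho_k/2\le\|X_n-x\|\le\tilde\rho_k$. Whether $n$ is a seed depends only on $(X_n,U_n)$, and for large $k$ it has probability at least $c\pi_n\tilde\rho_k^d$. By the second Borel–Cantelli lemma, there are a.s. infinitely many seeds.

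For a seed for a late epoch $k$, choose $y\in\Gamma_k$ whose cell contains it, and put

$$B=B(y,s_k+br_k),\qquad B^+=B(y,3s_k+2br_k).$$

Call the cells $C_k(y')$, $y'\in\Gamma_k$, that meet $B$ the *adjacent* cells. They cover $B$, and their number is at most a constant $D'$. If $k$ is regular, all neighbors of visits to $C_k(y)$ lie in $B$, and all neighbors of visits to adjacent cells lie in $B^+$.

By (7), (10) and the Borel–Cantelli lemma, a.s. for all large $k$,

$$\text{each cell }C_k(y'),\ y'\in\Gamma_k,\text{ receives at least }2T_k\text{ visits in each half of }E_k. \tag{14}$$

Fix a positive integer $K$, put $K'=\ell KD'$, and let $k_*$ be large. The balls $B^+$ of late seeds avoid $x$ and converge to $x$. We can thus select, in a $\mathcal D$-measurable way, an infinite sequence of seeds whose balls $B_1^+,B_2^+,\ldots$ are disjoint and whose epochs exceed $k_*$, are regular and satisfy (14). Let $B_1,B_2,\ldots$ be the corresponding inner balls.

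*Splitting the errors.* By Cantelli's inequality, $P(\varepsilon_{ij}>-\gamma)\ge p_0$, where $p_0=\gamma^2/(v^2+\gamma^2)$. The law $\nu_{ij}$ of $\varepsilon_{ij}$ can therefore be written as

$$\nu_{ij}=p_0\nu_{ij}^++(1-p_0)\nu_{ij}^-,$$

where $\nu_{ij}^+$ is the conditional law given $\varepsilon_{ij}>-\gamma$ and $\nu_{ij}^-$ is another probability law.

Attach $K'$ coins to each ball $B_q$. The coins are independent of one another and of $\mathcal D$, and each shows heads with probability $p_0$. Generate the observed errors in order, starting from round 1. If round $j$ is the $h$th good pull in $B_q$ and $h\le K'$, draw its error from $\nu^+_{I_j,j}$ or $\nu^-_{I_j,j}$ according as the $h$th coin of $B_q$ shows heads or tails. Draw every other error from $\nu_{I_j,j}$. Each coin is used at most once and has no influence before its use. So the joint law of the covariates, pulls and rewards is unchanged.

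Almost surely some ball has $K'$ heads. Take the first such ball, and write $k,y,B,B^+$ for the objects attached to it. Enlarge every $\mathcal F_j$ to include all the coins. Given $\mathcal F_{j-1}$, an error observed in $B^+$ has law $\nu_{I_j,j}$, or else it belongs to a good arm and has the stochastically larger law $\nu^+_{I_j,j}$. Since $e_i=-1$ for good arms, (11) still holds for these rounds. Lemma 2 thus shows that any specified visit to an adjacent cell is $w$-misled with conditional probability at most $\ell e^{-\zeta w}$.

*First half of the epoch.* Consider the first $K'+\ell K$ visits to $C_k(y)$. By (14), they occur in the first half of $E_k$ when $k_*$ is large. Suppose that none is $K$-misled. We claim that at least $K'$ good pulls have been made in $B$ by the end of these visits.

If not, every good pull made in $B$ up to that time has an error above $-\gamma$. Each of the visits has the seed as a neighbor and has all its neighbors in $B$. So the seed's arm has an estimate above $\theta$ at each visit. A bad arm that has already been pulled in $K$ of the visits has an estimate below $\theta$. Hence at most $\ell K$ of the visits are bad and at least $K'$ are good, a contradiction.

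It follows that some adjacent cell $C_k(y')$ contains at least $\ell K$ good pulls by the middle of the epoch.

*Second half of the epoch.* For each adjacent cell, divide its visits in the second half into consecutive blocks of sizes $3\ell2^hK$, $h=0,1,\ldots$. The last block may be incomplete. Suppose that, for every $h$, no visit in a block with index $h$ is $2^hK$-misled.

By Lemma 3 and induction on $h$, each complete block $h$ of $C_k(y')$ contains at least $\ell2^{h+1}K$ good pulls. If there are $H$ complete blocks, the cell ends the epoch with at least $\ell K(2^{H+1}-1)$ good pulls. Its number of visits in the second half is less than three times this quantity. By (14), the cell has at least $2T_k/3$ good pulls, so $y'$ is occupied. Moreover,

$$\|y'-x\|\le\tilde\rho_k+O(r_k)<\eta'\rho_{k+1}$$

when $k_*$ is large.

The probability that one of our two suppositions fails is at most

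$$\psi(K)=\ell(K'+\ell K)e^{-\zeta K}+D'\sum_{h\ge0}3\ell^22^hKe^{-\zeta2^hK}.$$

So for every large $k_*$, an epoch $k>k_*$ of the required kind exists with probability at least $1-\psi(K)$. Let $k_*\to\infty$ and then $K\to\infty$. Since $\psi(K)\to0$, the lemma follows. □

**A.6. Construction of a trap.** The last lemma does not use Assumptions 2, L or O.

LEMMA 6. *Suppose that $P_X$ has a bounded density and that Assumption* 3 *holds. Let $m_k$ and $\lambda_k$ be nonrandom, with $m_k/k\to\infty$ and $\sum_k\Pi_k\lambda_k^d<\infty$. Suppose that, a.s. for all large $k$:*

(i) *$|J_n|\ge m_k$ for every $n\in E_k$;*

(ii) *every chain with $j_0\in E_k$ has $\|X_{j_p}-X_{j_0}\|\le\lambda_k$.*

*Then $\delta_\pi$ can be trapped.*

PROOF. Fix $\epsilon\in(0,1)$. In Section A.2 take $\gamma=c_0$, with arm $\ell$ labeled bad and the others good. By Lemma 2, we can choose $k_0$, independently of the mean functions, so that the following holds with probability at least $1-\epsilon/4$. For every $k\ge k_0$, (i) and (ii) hold and no round of $E_k$ is $(m_k/(2\ell))$-misled. Put $n_0=2^{k_0}$, and take $k_0$ so large that Step 1 is over by round $n_0$.

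For an exploratory round $j\in E_k$ with $k\ge k_0$, form the ball $B(X_j,\lambda_k)$. Let $G_n$ be the union of these balls over $j<n$, and put $G=\bigcup_nG_n$. Increasing $k_0$ if necessary, we have

$$P(z\in G)\le C\sum_{k\ge k_0}\Pi_k\lambda_k^d\le\epsilon^2/8\qquad\text{for every }z. \tag{15}$$

Choose $n_1\ge n_0$ such that $m_k\ge2n_0$ for every epoch that contains a round after $n_1$. Choose $H>0$ such that, with probability at least $1-\epsilon/4$, $|\varepsilon_{ij}|\le H$ for all $i$ and all $j\le n_1$. Choose an open ball $O$ with $0<P_X(O)\le\epsilon/(4n_0)$. With probability at least $1-\epsilon/4$, none of the first $n_0$ covariates falls in $O$. Now set

$$f_1=\cdots=f_{\ell-1}\equiv A_0=2H+3c_0,$$

and let $f_\ell\ge0$ be an infinitely differentiable function supported in $O$ with $Ef_\ell(X_1)\ge2A_0/\epsilon$.

Work on the intersection of the three events just described. We claim that a greedy round $n>n_0$ pulls arm $\ell$ only if $J_n$ contains a pull of arm $\ell$ made after $n_0$. Suppose that it contains none, and let $n\in E_k$. All pulls of arm $\ell$ in $J_n$ then lie outside $O$, and the estimate of arm $\ell$ is at most $\max\{H,c_0\}$. There are three cases.

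- If $n>n_1$, at least half of $J_n$ belongs to other arms. One of them has at least $m_k/(2\ell)$ observations there, so its estimate exceeds $A_0-c_0$.
- If $n\le n_1$ and another arm appears in $J_n$, its estimate is at least $A_0-H$.
- If only arm $\ell$ appears in $J_n$, its estimate is an average of at least $m_k$ errors, and so is below $c_0$. The other arms have estimate $c_0$.

In each case another arm has a strictly larger estimate, which proves the claim.

Tracing backward, every greedy pull of arm $\ell$ in a round $n>n_0$ ends a chain that starts at an exploratory round after $n_0$. By (ii), $X_n\in G_n$.

Since $\pi_n\to0$, exploratory rounds a.s. have limiting frequency 0. The variables $f_\ell(X_n)\mathbf 1\{X_n\in G_n\}-\int_{G_n}f_\ell\,dP_X$ are bounded martingale differences, so their averages tend to 0 a.s. On our event, therefore,

$$\limsup_n\frac1n\sum_{j\le n}f_{I_j}(X_j)\le A_0+\int_Gf_\ell\,dP_X\qquad\text{a.s.}$$

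By (15) and Markov's inequality, the integral is at most $(\epsilon/2)Ef_\ell(X_1)$ with probability at least $1-\epsilon/4$. The right side is then at most $\epsilon Ef_\ell(X_1)\le\epsilon Ef^*(X_1)$. Hence $\limsup_nR_n\le\epsilon$ with probability at least $1-\epsilon$. □

## REFERENCES

ALDOUS, D. (2018). Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Ann. Probab.* **46** 2000–2037.

ARYA, S. and YANG, Y. (2020a). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. *Statist. Probab. Lett.* **164** 108818.

ARYA, S. and YANG, Y. (2020b). To update or not to update? Delayed nonparametric bandits with randomized allocation. arXiv:2005.13078.

AVRAMI, M. (1939). Kinetics of phase change. I. General theory. *J. Chem. Phys.* **7** 1103–1112.

BALA, V. and GOYAL, S. (1998). Learning from neighbours. *Rev. Econom. Stud.* **65** 595–621.

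BASTANI, H., BAYATI, M. and KHOSRAVI, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* **67** 1329–1349.

DEHGHANPOUR, P. and SCHONMANN, R. H. (1997). A nucleation-and-growth model. *Probab. Theory Related Fields* **107** 123–135.

ELLISON, G. and FUDENBERG, D. (1993). Rules of thumb for social learning. *J. Political Economy* **101** 612–643.

JOHNSON, W. A. and MEHL, R. F. (1939). Reaction kinetics in processes of nucleation and growth. *Trans. AIME* **135** 416–458.

KANNAN, S., MORGENSTERN, J., ROTH, A., WAGGONER, B. and WU, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.

KESTEN, H. (1986). Aspects of first passage percolation. *Lecture Notes in Math.* **1180** 125–264. Springer, Berlin.

KOLMOGOROV, A. N. (1937). On the statistical theory of the crystallization of metals. *Izv. Akad. Nauk SSSR Ser. Mat.* **1** 355–359.

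NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

PERCHET, V. and RIGOLLET, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* **41** 693–721.

QIAN, W. and YANG, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. *J. Mach. Learn. Res.* **17**(149) 1–37.

REEVE, H. W. J., MELLOR, J. and BROWN, G. (2018). The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. arXiv:1803.00316.

RIGOLLET, P. and ZEEVI, A. (2010). Nonparametric bandits with covariates. In *Proceedings of the 23rd Conference on Learning Theory*. arXiv:1003.1630.

SLIVKINS, A., XU, Y. and ZUO, S. (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

WOODROOFE, M. (1979). A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* **74** 799–806.

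YANG, Y. and ZHU, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.* **30** 100–121.
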